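# Maximal inner boxes in AE-solution sets with linear shape: the loss of searching piece by piece

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hladík and Popova estimate a parametric AE-solution set with linear shape from inside by splitting it into convex polyhedra and computing a maximal box, with prescribed side ratios, in each of them. We determine how much smaller the best of these boxes can be than a maximal box in the whole set. Let the set be described by $q$ inequalities in absolute values of affine functions. Let each unknown be involved in at most $\kappa_{\mathcal E}$ of the hyperplanes generated by existential parameters, and in at most $\kappa_{\mathcal A}$ of those generated by universal parameters. We prove that the side lengths decrease at most by the factor
$$\min\{\kappa_{\mathcal E}+1,\ (135q+1)(\kappa_{\mathcal A}+1)\}.$$
For $q\ge2$ this is optimal up to an absolute constant, and it is attained when $\kappa_{\mathcal E}\le(q-1)(\kappa_{\mathcal A}+1)$. The proof rests on two geometric results. The first is a local form of Ball's plank theorem for the cube. The second states that if finitely many convex sets cover a cube of any dimension, then their inradii relative to the cube sum to at least $1/45$.

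*Keywords:* interval linear equations, dependent parameters, AE-solution set, inner estimation, plank theorem.

*MSC:* 65G40, 15A06, 52C17

## 1. Introduction

Vector inequalities and absolute values are taken entrywise. We write $e$ for the vector of ones, $Q:=[-e,e]\subset\mathbb R^n$ for the cube, and $t_+:=\max\{t,0\}$. An interval $\boldsymbol p_k$ has midpoint $p_k^c$ and radius $p_k^\Delta$. Consider $m$ equations in $n$ unknowns,
$$A(p)x=b(p),\qquad A(p)=A_0+\sum_{k=1}^Kp_kA_k,\qquad b(p)=b_0+\sum_{k=1}^Kp_kb_k .$$
A partition of the parameter indices into a universal part $\mathcal A$ and an existential part $\mathcal E$ defines the AE-solution set
$$\Sigma:=\{x\in\mathbb R^n\mid(\forall p_{\mathcal A}\in\boldsymbol p_{\mathcal A})(\exists p_{\mathcal E}\in\boldsymbol p_{\mathcal E})\ A(p)x=b(p)\}.$$
It is called the united solution set if $\mathcal A=\emptyset$.

As in the treatment of sets with linear shape in [1, Section 3], we assume that $\Sigma\neq\emptyset$ is described by $q$ inequalities
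$$|\mu_i(x)|+\sum_{k\in\mathcal A}|\ell_{ik}(x)|\le\sum_{k\in\mathcal E}|\ell_{ik}(x)|,\qquad i=1,\dots,q,\tag{1}$$
where all $\mu_i$ and $\ell_{ik}$ are affine. If every existential parameter occurs in only one equation, then by [2] one can take $q=m$ and
$$\mu_i(x)=(A(p^c)x-b(p^c))_i,\qquad \ell_{ik}(x)=p_k^\Delta(A_kx-b_k)_i .\tag{2}$$
Otherwise, eliminating the parameters adds further inequalities [3].

For a sign matrix $S=(s_{ik})$, define the *piece*
$$P_S:=\Big\{x\ \Big|\ |\mu_i(x)|+\sum_{k\in\mathcal A}|\ell_{ik}(x)|\le\sum_{k\in\mathcal E}s_{ik}\ell_{ik}(x),\ \ i=1,\dots,q\Big\}.$$
The pieces are convex polyhedra, they may overlap, and their union is $\Sigma$. In case (2) they are the polyhedra of [1, Proposition 6], apart from redundant ones. In general we attach a sign to each function $\ell_{ik}$, because one parameter may enter different inequalities with opposite signs.

**Definition 1.** Fix side ratios $d\ge0$. Let $\delta^*$ be the supremum of all $\delta\ge0$ such that some box $[x-\delta d,x+\delta d]$ lies in $\Sigma$. Let $\delta^\circ$ be the same supremum over boxes lying in a single piece. For $0<\delta^*<\infty$, the ratio $\delta^*/\delta^\circ$ is the *loss*.

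Inner boxes have been constructed by the formal algebraic approach [4] and by the centered approach [5]. Hladík and Popova [1] compute $\delta^\circ$ by solving one linear program for each piece. They observe that the resulting box need not be maximal in $\Sigma$, but give no bound on the difference. We ask how large the loss can be.

The answer involves two counts. Consider the distinct hyperplanes $\{\ell_{ik}=0\}$, where $k\in\mathcal E$ and $\ell_{ik}$ is not constant. A hyperplane *involves* $x_j$ if the $j$-th entry of its normal is nonzero. Let $\kappa_{\mathcal E}$ be the largest number of these hyperplanes involving one unknown, and define $\kappa_{\mathcal A}$ in the same way. In case (2), these counts do not exceed the largest number of existential, respectively universal, parameters in a column of $A(p)$. We show that for $q\ge2$ the worst loss has order
$$\min\{\kappa_{\mathcal E}+1,\ q(\kappa_{\mathcal A}+1)\}.$$
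In particular, for united solution sets in case (2) it has order $m$, whatever the numbers of unknowns and parameters.

The closest earlier results come from convex geometry. Ball's plank theorem [6], which builds on Bang's [7], implies that $N$ hyperplanes leave uncut a subcube with $1/(N+1)$ of the original side length. This bounds the loss by one plus the total number of hyperplanes. For the cube, Theorem 1 replaces the total by a count per coordinate.

A bound independent of the number of hyperplanes needs coverings by general convex sets. Kadets [8] proved that convex sets covering the unit ball of a Hilbert space have inradii summing to at least $1$. He asked about other Banach spaces; see also [9, Problem 7.2]. Akopyan and Karasev [10] treated planar partitions and inductive partitions and coverings. Ambrus [11] treated coverings whose contact points satisfy a symmetry condition. Theorem 2 proves Kadets' inequality, up to an absolute constant, for all finite convex coverings of a cube. We know of no earlier bound for this case with a constant independent of both the dimension and the number of sets.

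Section 2 contains the two geometric theorems. Section 3 applies them to AE-solution sets and proves matching lower bounds. Examples follow in Section 4, and conclusions in Section 5.

## 2. Large Subcubes of a Cube

### 2.1. Cutting by hyperplanes

Ball's theorem for the cube assumes $\sum_kw_k\le1$ in the statement below. We need this inequality only coordinate by coordinate. The proof applies Bang's maximization over signs [7] in a diagonal metric; diagonal rescalings of Bang's lemma for cubes are also used in [12].

**Theorem 1.** *Let $\varphi_1,\dots,\varphi_N\in\mathbb R^n$ satisfy $\|\varphi_k\|_1=1$, and let $w_1,\dots,w_N>0$ satisfy*
$$\sum_{k:\ \varphi_{kj}\ne0}w_k\le1,\qquad j=1,\dots,n .$$
*Then for any real $t_1,\dots,t_N$ there is $y\in Q$ with $|\varphi_k^\top y-t_k|\ge w_k$ for all $k$.*

*Proof.* Fix $\varepsilon>0$. For a probability vector $\lambda\in\mathbb R^N$ put
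$$D_j:=\varepsilon+\sum_k\lambda_k|\varphi_{kj}|,\qquad R_k(\lambda):=\lambda_k\sum_j\frac{\varphi_{kj}^2}{D_j}.$$
Two applications of the Cauchy–Schwarz inequality give
$$\sum_k\lambda_k\frac{R_k(\lambda)}{w_k}=\sum_j\frac1{D_j}\sum_k\frac{\lambda_k^2\varphi_{kj}^2}{w_k}\ge\sum_j\frac{(D_j-\varepsilon)^2}{D_j}\ge\frac1{1+n\varepsilon}.$$
Thus every $\lambda$ belongs to the closed set $\{R_k\ge w_k/(1+n\varepsilon)\}$ for some $k$ with $\lambda_k>0$. By the Knaster–Kuratowski–Mazurkiewicz lemma [13], these $N$ sets have a common point $\lambda$. All its entries are positive, since all $R_k(\lambda)$ are.

For $s\in\{\pm1\}^N$ let $g(s):=\sum_ks_k\lambda_k\varphi_k$. Choose $s$ maximizing
$$\frac12\sum_j\frac{g_j(s)^2}{D_j}-\sum_ks_k\lambda_kt_k ,$$
and put $y_j:=g_j(s)/D_j$. Then $y\in Q$. Reversing $s_k$ changes the objective by
$$2\lambda_k\big(R_k(\lambda)-s_k(\varphi_k^\top y-t_k)\big),$$
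which cannot be positive. Hence $|\varphi_k^\top y-t_k|\ge w_k/(1+n\varepsilon)$ for all $k$. Let $\varepsilon\to0$ and use compactness of $Q$. □

**Corollary 1.** *Suppose that each coordinate is involved in at most $\kappa$ of finitely many given hyperplanes. Then $Q$ contains a cube $z+\frac1{\kappa+1}Q$ whose interior meets none of them.*

*Proof.* The case $\kappa=0$ is trivial. Otherwise write the hyperplanes as $\varphi_k^\top x=t_k$ with $\|\varphi_k\|_1=1$. Apply Theorem 1 with $w_k=1/\kappa$ and right-hand sides $\frac{\kappa+1}\kappa t_k$. The point $z:=\frac\kappa{\kappa+1}y$ satisfies $|\varphi_k^\top z-t_k|\ge\frac1{\kappa+1}$ for all $k$. □

### 2.2. Covering by convex sets

For a convex set $C\subseteq\mathbb R^n$ let
$$r(C):=\sup\{r\ge0\mid z+rQ\subseteq C\text{ for some }z\},\qquad r(\emptyset):=0 .$$

**Theorem 2.** *If convex sets $C_1,\dots,C_N$ cover $Q$, then $\sum_{i=1}^Nr(C_i)\ge\frac1{45}$.*

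As in [8], we describe each set by outer normals having the origin in their convex hull. We then maximize a potential containing a barrier, an idea from Nazarov's solution of the coefficient problem [14].

The difficulty is specific to sets that are not planks. Their normals can have very different supports, and a normal concentrated on a few coordinates can push the maximizer to the boundary of $Q$. The following normalization separates such entries from the others. It is a truncated change of density, in the spirit of Lewis [15] and of matrix scaling [16].

**Lemma 1.** *Let $C\ne\emptyset$ be compact and convex, with support function $h(u):=\max_{x\in C}u^\top x$. Let $r>r(C)$ and $M\ge2$. There are a probability vector $\rho\in\mathbb R^n$ and a random vector $u$ with finitely many values such that*
$$\mathbb Eu=0,\qquad \mathbb E\,h(u)<r\,\mathbb E\|u\|_1,\tag{3}$$
$$\sum_j|u_j|y_j=1\ \text{ for every value of }u,\qquad \mathbb E\,|u_j|y_j=\rho_j\ \text{ for every }j.\tag{4}$$
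*Here $y_j:=\min\{|u_j|/\rho_j,M\}$ if $u_j\ne0$, and $y_j:=0$ otherwise. If $\rho_j=0$, then $u_j$ is identically zero.*

*Proof.* The half-spaces $\{z\mid v^\top z\le h(v)-r\|v\|_1\}$, $v\ne0$, have no common point, since such a point would satisfy $z+rQ\subseteq C$. Those with $\pm v$ a standard basis vector have a compact intersection. Hence finitely many of the half-spaces already have no common point. By Farkas' lemma and positive homogeneity, there are nonzero vectors $v_1,\dots,v_L$ with
$$\sum_lv_l=0,\qquad\sum_lh(v_l)<r\sum_l\|v_l\|_1 .$$

For probability vectors $\nu\in\mathbb R^L$, $\rho\in\mathbb R^n$ and a number $\lambda>0$, define
$$W_{lj}:=\frac{\lambda^2v_{lj}^2}{\max\{\nu_l\rho_j,\ \lambda|v_{lj}|/M\}}\quad\text{if }v_{lj}\ne0,\qquad W_{lj}:=0\quad\text{otherwise}.$$
The sum of all $W_{lj}$ is continuous in $(\lambda,\nu,\rho)$ and increases strictly from $0$ to $\infty$ with $\lambda$. It therefore equals $1$ for a unique $\lambda$, which depends continuously on $(\nu,\rho)$.

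Map $(\nu,\rho)$ to the row sums and column sums of the corresponding matrix $W$. By Brouwer's theorem this map has a fixed point. At the fixed point every $\nu_l$ is positive, and $\rho_j>0$ whenever some $v_{lj}\neq0$.

Let $u$ take the value $\lambda v_l/\nu_l$ with probability $\nu_l$. Then (3) holds. For the $l$-th value we have $W_{lj}=\nu_l|u_j|y_j$, so the fixed point equations are (4). □

Write $u=u'+u''$, where $u''$ consists of the entries with $|u_j|>M\rho_j$. Put $\alpha:=\sum_j(u_j')^2/\rho_j$, omitting the indices with $\rho_j=0$. By (4),
$$\alpha+M\|u''\|_1=1 .\tag{5}$$
Since $(1-\alpha)/2\le1-\sqrt\alpha$, the Cauchy–Schwarz inequality gives
$$\sum_j|u'_j|z_j+\frac M2\|u''\|_1\le\Big(\sum_j\rho_jz_j^2\Big)^{1/2}\qquad\text{for all }z\ge e .\tag{6}$$
The choice $z=e$ shows that $\|u\|_1\le1$. Moreover, $\rho_jy_j^2\le|u_j|y_j$ and $M|u_j''|\le|u_j|y_j$. Together with (3) and (4), this yields
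$$\mathbb E\,h(u)<r,\qquad\mathbb E\,y_j^2\le1,\qquad\mathbb E|u''_j|\le\rho_j/M .\tag{7}$$

*Proof of Theorem 2.* Replacing $C_i$ by the closure of $C_i\cap Q$ does not increase $r(C_i)$. So we may assume that all sets are nonempty and compact. Choose $r_i>r(C_i)$ and put
$$w_i:=\frac{r_i}{r_1+\dots+r_N},\qquad M_i:=\frac5{\sqrt{w_i}},\qquad\eta_i:=\frac2{M_i}.$$
It suffices to find one index $i$ with $r_i>w_i/45$. This gives $\sum_lr_l>1/45$, and the $r_l$ can be taken arbitrarily close to $r(C_l)$.

Apply Lemma 1 to each $C_i$ with $r_i$ and $M_i$. Denote the resulting probability vector by $\rho_i$ and the support function by $h_i$. Put $\bar\rho:=\sum_iw_i\rho_i$. Coordinates with $\bar\rho_j=0$ do not affect the functions below, so we fix them at $0$ and omit them from all sums.

For $|t|<1$ define a barrier and penalties by
$$B(t):=-|t|-\log(1-|t|),\qquad\pi_i(t):=\frac{(\eta_i-1+|t|)_+^2}{2\eta_i}.$$
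We have $B'(t)=t/(1-|t|)$ and $B''(t)=(1-|t|)^{-2}$. Since $\eta_i<1$, the function $\pi_i$ has a $(1/\eta_i)$-Lipschitz derivative.

For every value $u$ of the $i$-th random vector, let
$$\psi_{i,u}(x):=u^\top x-h_i(u)-\sum_j|u''_j|\,\pi_i(x_j),\qquad f_i:=\max_u\psi_{i,u}.$$
Then $f_i\le0$ on $C_i$. The function
$$\Psi(x):=\sum_iw_if_i(x)-\sum_j\bar\rho_jB(x_j)$$
attains its maximum at a point $x$ in the interior of $Q$. For each $i$, choose a value $a_i$ with $f_i(x)=\psi_{i,a_i}(x)$. Put
$$\sigma_j:=1-|x_j|,\qquad T_i:=\sum_j\frac{\rho_{ij}}{\sigma_j^2},\qquad T:=\sum_iw_iT_i=\sum_j\frac{\bar\rho_j}{\sigma_j^2}.$$

*Step 1: $T\le4$.* Replace each $f_i$ in $\Psi$ by $\psi_{i,a_i}$. The result is a differentiable minorant of $\Psi$ that agrees with it at $x$, so its gradient vanishes at $x$. Multiplying the $j$-th partial derivative by $\operatorname{sgn}x_j$ gives
$$\bar\rho_j\Big(\frac1{\sigma_j}-1\Big)=\sum_iw_i\Big(a_{ij}\operatorname{sgn}x_j-|a''_{ij}|\Big(1-\frac{\sigma_j}{\eta_i}\Big)_+\Big)\le\sum_iw_i\Big(|a'_{ij}|+|a''_{ij}|\frac{\sigma_j}{\eta_i}\Big).$$
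Divide by $\sigma_j$ and sum over $j$. By (6) with $z_j=1/\sigma_j$ and by concavity of the square root,
$$T-\sqrt T\le T-\sum_j\frac{\bar\rho_j}{\sigma_j}\le\sum_iw_i\sqrt{T_i}\le\sqrt T .$$
Thus $T\le4$, and consequently $T_i\le4/w_i$ for every $i$.

*Step 2: a random perturbation.* Since the sets cover $Q$, there is an index $i$ with $x\in C_i$. Fix it, and write $w,M,\eta,\rho,u,y$ for the objects belonging to it. Put
$$t:=\frac w{20},\qquad\tau_j:=\min\Big\{t,\frac{\sigma_j\sqrt w}{12}\Big\},\qquad\zeta_j:=y_j\operatorname{sgn}u_j,\qquad\xi_j:=\tau_j(\zeta_j-\mathbb E\zeta_j).$$
By (7) and $M+1\le6/\sqrt w$,
$$\mathbb E\xi_j=0,\qquad\mathbb E\xi_j^2\le t^2,\qquad|\xi_j|\le\tau_j(M+1)\le\sigma_j/2 .$$
In particular, $x+\xi$ lies in the interior of $Q$. We need three estimates.

First, $\mathbb Eu=0$ and (4) give $\mathbb E\,u^\top\xi=\sum_j\rho_j\tau_j$. The inequality $\min\{1,s\}\ge1-4/(27s^2)$ holds for all $s>0$. With $s=5\sigma_j/(3\sqrt w)$ it gives $\tau_j\ge t\big(1-4w/(75\sigma_j^2)\big)$. Therefore
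$$\mathbb E\,u^\top\xi\ge t\Big(1-\frac{4wT_i}{75}\Big)\ge\frac{59}{1500}\,w .\tag{8}$$

Second, $1-|x_j+\xi_j|\ge\sigma_j/2$. Using $(1-s)_+\le1/(4s)$ with $s=\sigma_j/(2\eta)$, we obtain
$$\pi_i(x_j+\xi_j)\le\frac\eta2\Big(1-\frac{\sigma_j}{2\eta}\Big)_+^2\le\frac{\eta^3}{8\sigma_j^2}=\frac1{M^3\sigma_j^2}.$$
Hence, by (7),
$$\mathbb E\sum_j|u''_j|\,\pi_i(x_j+\xi_j)\le\frac{T_i}{M^4}\le\frac4{625}\,w .\tag{9}$$

Third, consider the function
$$R(z):=\sum_{l\ne i}w_l\psi_{l,a_l}(z)-\sum_j\bar\rho_jB(z_j).$$
Taylor's formula gives
$$B(x_j+\xi_j)-B(x_j)-B'(x_j)\xi_j\le\frac{\xi_j^2}{\sigma_j^2}\int_0^1\frac{1-s}{(1-s/2)^2}\,ds\le\frac{\xi_j^2}{\sigma_j^2}.$$
The corresponding remainder for $\pi_l$ is at most $\xi_j^2/(2\eta_l)$, and $\|a_l''\|_1/(2\eta_l)\le1/4$ by (5). The linear terms have mean zero. Thus
$$\mathbb E\,R(x+\xi)\ge R(x)-t^2\Big(T+\frac14\Big)\ge R(x)-\frac{17}{1600}\,w^2 .\tag{10}$$

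*Step 3: comparison.* For every value of $u$, maximality of $x$ implies
$$wf_i(x)+R(x)=\Psi(x)\ge\Psi(x+\xi)\ge w\,\psi_{i,u}(x+\xi)+R(x+\xi).$$
Take expectations and divide by $w$. By $\mathbb Eu=0$ and (7)–(10),
$$0\ge f_i(x)>-r_i+\Big(\frac{59}{1500}-\frac4{625}-\frac{17}{1600}\Big)w .$$
The bracket exceeds $0.0223>1/45$. Hence $r_i>w_i/45$, as required. □

**Remark 1.** Theorem 2 remains valid for any zonotope in place of $Q$, with inradii measured relative to that zonotope. Write the zonotope as an affine image of a cube, and apply the theorem to the preimages of the covering sets.

**Corollary 2.** *Let $\mathcal F_1,\dots,\mathcal F_N$ be finite families of affine functions such that $\max_{\psi\in\mathcal F_i}\psi\ge0$ on $Q$ for each $i$. Then one can choose $\psi_i\in\mathcal F_i$ so that $\psi_1,\dots,\psi_N$ are all nonnegative on some cube $z+\frac1{45N+1}Q\subseteq Q$.*

*Proof.* Let $0<w<1/(45N+1)$ and consider the convex sets
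$$C_i:=\{z\in(1-w)Q\mid\psi(z)<w\|\nabla\psi\|_1\text{ for all }\psi\in\mathcal F_i\}.$$
If $z+wQ\subseteq C_i$, then $z\in Q$ and $\psi(z)<0$ for all $\psi\in\mathcal F_i$, contrary to the assumption. Hence $r(C_i)\le w$.

Since $Nw<(1-w)/45$, Theorem 2, after scaling, gives a point $z\in(1-w)Q$ outside all $C_i$. Each family then has a member with $\psi_i(z)\ge w\|\nabla\psi_i\|_1$, and this member is nonnegative on $z+wQ$. Finally let $w$ increase to $1/(45N+1)$, using finiteness of the families and compactness of $Q$. □

## 3. The Loss in AE-Solution Sets

### 3.1. Upper bound

**Theorem 3.** *Let $\Sigma$ be described by (1), and put*
$$\Lambda:=\min\{\kappa_{\mathcal E}+1,\ (135q+1)(\kappa_{\mathcal A}+1)\}.$$
*Every box $[x-d,x+d]\subseteq\Sigma$ contains a box $[x'-d/\Lambda,\,x'+d/\Lambda]$ that lies in a single piece. Consequently, $\delta^\circ\le\delta^*\le\Lambda\delta^\circ$ for any side ratios.*

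*Proof.* Substitute $x+\operatorname{Diag}(d)z$ for the unknown. This preserves the form of (1) and does not increase $\kappa_{\mathcal A}$ or $\kappa_{\mathcal E}$. So we may assume that (1) holds on $Q$.

By Corollary 1, there is a subcube of radius $1/(\kappa_{\mathcal E}+1)$ on which each $\ell_{ik}$, $k\in\mathcal E$, is nonnegative throughout or nonpositive throughout. Let $S$ record these signs. Then $s_{ik}\ell_{ik}=|\ell_{ik}|$ on the subcube, which therefore lies in $P_S$. This proves the first bound.

For the second bound, apply Corollary 1 to the hyperplanes of the universal parameters. We obtain a subcube of radius $1/(\kappa_{\mathcal A}+1)$ on which each sum $\sum_{k\in\mathcal A}|\ell_{ik}|$ coincides with an affine function $g_i$. Rescale this subcube to $Q$. For every $i$, consider the three families
$$\{\mu_i,-\mu_i\},\qquad\Big\{\sum_{k\in\mathcal E}s_k\ell_{ik}-g_i-\mu_i\Big\}_{s},\qquad\Big\{\sum_{k\in\mathcal E}s_k\ell_{ik}-g_i+\mu_i\Big\}_{s},$$
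where $s$ ranges over all sign vectors. By (1), each family has a nonnegative maximum at every point of $Q$.

Corollary 2 with $N=3q$ gives a subcube of radius $1/(135q+1)$ and one member of each family that is nonnegative on it. If the member chosen from the first family is $\mu_i$, take the $i$-th row of $S$ from the member chosen in the second family. Otherwise take it from the third. In both cases
$$|\mu_i|+g_i\le\sum_{k\in\mathcal E}s_{ik}\ell_{ik}$$
on the subcube. Hence the subcube lies in $P_S$. □

**Corollary 3.**

1. *For a system with independent interval coefficients and any choice of quantifiers, the loss is at most $2$.*
2. *Suppose that every existential parameter occurs in only one equation, and that universal parameters, if any, occur only in the right-hand side. Then the loss is at most $135m+1$.*

*Proof.* Use the description (2). In the first case all hyperplanes are coordinate hyperplanes, so $\kappa_{\mathcal E}\le1$. In the second case $q=m$ and $\kappa_{\mathcal A}=0$. □

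### 3.2. Lower bound

**Theorem 4.** *Let $m\ge2$, $a\ge0$ and $0\le N\le(m-1)(a+1)$ be integers. There is a system of $m$ equations in one unknown, with every existential parameter in only one equation, whose description (2) has $\kappa_{\mathcal A}\le a$, $\kappa_{\mathcal E}=N$ and loss exactly $N+1$.*

*Proof.* Put $g:=m-1$ and $z_\nu:=-1+2\nu/(N+1)$ for $\nu=1,\dots,N$. For $l\ge1$ with $lg<N$, let $t_l$ be the midpoint of $z_{lg}$ and $z_{lg+1}$. There are at most $a$ points $t_l$.

Fix $i\le\min\{g,N\}$, and let $y_0<\dots<y_L$ be the points $z_i,z_{i+g},z_{i+2g},\dots$. For $1\le l\le L$ we have $t_l=\theta_ly_{l-1}+(1-\theta_l)y_l$ with $0<\theta_l<1$. Define
$$F(x):=y_L-y_0+\sum_{l=1}^L|x-t_l|,$$
$$G(x):=|x-y_0|+|x-y_L|+\sum_{l=1}^L\big(\theta_l|x-y_{l-1}|+(1-\theta_l)|x-y_l|\big).$$
Collecting terms gives $G(x)=\sum_{l=0}^Lc_l|x-y_l|$ with all $c_l>0$. By the triangle inequality, $F\le G$, with equality exactly at $y_0,\dots,y_L$.

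Let the $i$-th equation be
$$\alpha_0(y_L-y_0)+\sum_{l=1}^L\alpha_l(x-t_l)+\sum_{l=0}^L\beta_lc_l(x-y_l)=0,$$
with new universal parameters $\alpha_l\in[-1,1]$ and new existential parameters $\beta_l\in[-1,1]$. Its inequality in (1) is $F\le G$, which holds everywhere.

If $N<g$, add trivial equations to reach $g$ equations. The last equation is $x=\beta$, with an existential parameter $\beta\in[-1,1]$. Then $\Sigma=[-1,1]$, and $\delta^*=1$ for $d=1$. Also $\kappa_{\mathcal A}\le a$ and $\kappa_{\mathcal E}=N$.

Suppose that a piece contains some $z_\nu$ in its interior. Consider the equation in which $z_\nu$ occurs, say as $y_j$. For suitable signs, the affine function $H(x):=\sum_ls_lc_l(x-y_l)$ satisfies $F\le H\le G$ near $y_j$, with equality at $y_j$. Since $F$ is affine near $y_j$, it follows that $H=F$ there.

On the other hand, $H(y_j)=G(y_j)$ forces $s_l=\operatorname{sgn}(y_j-y_l)$ for $l\ne j$. Therefore $H=G$ on a one-sided neighborhood of $y_j$. So $F=G$ on an interval of positive length, a contradiction.

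Every piece is thus an interval of length at most $2/(N+1)$, and $\delta^\circ\le1/(N+1)$. Theorem 3 gives equality. □

**Corollary 4.** *Let $q\ge2$. Let $\Lambda^*$ be the supremum of the loss over all descriptions (1) whose number of inequalities and two hyperplane counts do not exceed given values $q$, $\kappa_{\mathcal A}$, $\kappa_{\mathcal E}$. Then*
$$\min\{\kappa_{\mathcal E}+1,\ (q-1)(\kappa_{\mathcal A}+1)+1\}\le\Lambda^*\le\min\{\kappa_{\mathcal E}+1,\ (135q+1)(\kappa_{\mathcal A}+1)\}.$$
*The bounds coincide when $\kappa_{\mathcal E}\le(q-1)(\kappa_{\mathcal A}+1)$, and their ratio never exceeds $271$.*

*Proof.* Combine Theorem 3 with Theorem 4 for $m=q$, $a=\kappa_{\mathcal A}$ and $N=\min\{\kappa_{\mathcal E},(q-1)(\kappa_{\mathcal A}+1)\}$. □

## 4. Examples

Throughout this section $d=e$.

**Example 1.** A large loss also occurs for united solution sets of square systems whose matrices are all nonsingular. Let $N=m-1\ge1$, let $z_\nu$ be as in Theorem 4, and let $\Gamma>0$. Consider
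$$x_0=\beta_0,\qquad x_\nu+\Gamma\gamma_\nu(x_0-z_\nu)=\beta_\nu,\quad\nu=1,\dots,N,$$
where all $\beta_\nu$ and $\gamma_\nu$ are existential and range over $[-1,1]$. Every matrix of this system is unit lower triangular. The solution set is given by
$$|x_0|\le1,\qquad|x_\nu|\le1+\Gamma|x_0-z_\nu|,\quad\nu=1,\dots,N,$$
so $\delta^*=1$.

In any piece we have $s_\nu(x_0-z_\nu)\ge-1/\Gamma$ for all $\nu$. This confines $x_0$ to an interval of length at most $2/m+2/\Gamma$, and hence $\delta^\circ\le1/m+1/\Gamma$. Since $\kappa_{\mathcal E}=m-1$, the loss tends to $m$ as $\Gamma\to\infty$.

The second bound of Corollary 3 therefore has the right order. For $m=2$ we have $z_1=0$ and the interval coefficients are independent, so the first bound is sharp.

**Example 2.** Consider the node equations $A(g)x=b$ of a resistive network with interval conductances $g$, all existential. For fixed voltages $x$, the vectors $A(g)x$ fill a zonotope whose generators are multiples of the incidence vectors of the branches. The inequalities of this zonotope, one for each cut of the network, give a description (1).

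In this description each nonzero $\ell_{ik}$ is a multiple of the voltage across branch $k$. Hence $\kappa_{\mathcal E}$ is at most the largest number of branches at an ungrounded node. For a ladder network, such as the one in [1, Example 6], Theorem 3 bounds the loss by $4$ for every length of the ladder. Ball's theorem gives $10$ for the five-node ladder, and its bound grows linearly with the length.

**Example 3.** One might try to reduce the loss by replacing intersecting boxes from different pieces with their interval hull, as is done in [1, Examples 4 and 6]. This step can leave the solution set.

In [1, Example 6], the fifth equation is $(g_5+g_9)x_5=g_9x_4$ with $g_5,g_9\in[0.99,1.01]$. Every solution with $x_5>0$ therefore satisfies
$$x_4/x_5\le1+1.01/0.99<2.021 .$$
The merged box reported there has a vertex with $x_4=2.2066$ and $x_5=1.0865$, where the ratio exceeds $2.03$. So that box is not an inner box, and a merged box needs a separate inclusion test. The guarantee of Theorem 3 applies to the boxes before merging.

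## 5. Conclusion

For AE-solution sets described by (1) with at least two inequalities, we determined the worst loss of the piecewise method of [1] up to an absolute constant. We found its exact value when $\kappa_{\mathcal E}\le(q-1)(\kappa_{\mathcal A}+1)$. The loss is small when each unknown is involved in few hyperplanes of existential parameters. It is also bounded, however many existential parameters there are, when $q$ and $\kappa_{\mathcal A}$ are bounded.

These results concern the size of the box. The number of pieces to be searched can still be exponential. The constant $1/45$ in Theorem 2 has not been optimized, and we do not determine its best value. Any improvement of it carries over directly to the factor $135q+1$.
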